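# Nonbacktracking Message Passing Is Asymptotically Exact on Directed Tree-Like Expanders after Deleting $o(n)$ Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonbacktracking message passing bounds the influence in the independent cascade model from above. This paper proves matching lower bounds for directed networks with unequal, possibly asymmetric, transmission probabilities. The networks are assumed to have bounded degrees, probabilities bounded away from zero, and few short cycles. If they are also expanders, deleting $o(n)$ edges makes message passing correct to within $o(n)$ for almost every seed. The deletion cannot be avoided: unlike in the symmetric case, local neighborhoods determine neither the influence nor the existence of a giant strong component. On the same networks, outbreaks of linear size can be prevented by deleting $o(n)$ edges if and only if the nonbacktracking spectral radius can be reduced to at most $1+o(1)$ by deleting $o(n)$ edges. This equivalence also holds when expansion is replaced by the local sparsity of random graphs. In that setting, optimal immunization and reduction of the spectral radius to one have the same asymptotic cost.

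## 1 Introduction

In the independent cascade model [15], an infected node transmits along each outgoing edge independently. The *influence* of a seed is the expected number of nodes that end up infected, and computing it exactly is #P-hard [7]. Sampling estimates it, but does not explain which features of a network make a large outbreak possible.

Spectral upper bounds [16] address that question, as do bounds based on nonbacktracking walks. Karrer, Newman and Zdeborová [14] and Hamilton and Pryadko [10] related the percolation threshold to the nonbacktracking spectral radius. Abbe, Kulkarni and Lee [1] proved that a nonbacktracking recursion bounds the influence from above on every directed network, and Lokhov and Saad [17] gave a related bound. The lower bound of [1] uses an acyclic subnetwork and has no general guarantee of tightness. Nevertheless, the nonbacktracking prediction is often treated as exact on networks with few short cycles. For example, Morone and Makse [19] select the nodes to remove from a network by minimizing the spectral radius.

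This practice is justified for random models such as [8], and for undirected expanders. On the latter, the threshold [4, 5] and, under a continuity assumption, the size of the giant component [3] are determined by local neighborhoods. Alimohammadi, Borgs and Saberi [3] also treat cascades in which both directions of each edge have the same probability. For general digraphs, van der Hofstad and Pandey [12] give a necessary and sufficient condition for locality, which has to be verified for each model. On infinite digraphs, the thresholds for out-clusters and for strong clusters can differ [11].

The expander arguments use the partition of an undirected graph into components. The sets infected by different seeds in a directed network form no such partition. In this paper, we treat directed networks with bounded degrees, probabilities bounded away from zero and few short cycles, and prove the following.

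- On expanders, the nonbacktracking upper bound of a slightly trimmed network is a lower bound for the original network, up to a small error averaged over seeds (Theorem 1). Consequently, deleting $o(n)$ edges makes message passing asymptotically exact (Theorem 2).
- On expanders and on locally sparse networks, the spectral criterion for large outbreaks is correct up to the deletion of $o(n)$ edges (Theorem 3). On locally sparse networks, this justifies the spectral formulation of optimal immunization (Corollary 1).
- No deletion is needed on supercritical expanders whose leading left and right eigenvectors have comparable entries, provided the probabilities are also bounded away from one (Theorem 4). In general it is needed, and the locality theorems of [3, 5] fail for asymmetric probabilities (Theorem 5).

We use Lyons's second moment method for flows on trees [18], and the sprinkling method of [2] as applied to expanders in [4]. The new ingredient is a packing of nonbacktracking walks that obeys flow constraints from both ends. A heavy packing replaces the partition into components, and a light maximal packing identifies the nodes to delete.

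## 2 Background

**Definition 1 (Network and influence).** A network $\mathcal N$ is a directed graph $G=(V,E)$ on $n$ nodes, without loops or parallel edges, with a probability $\mathcal P_{uv}$ on each edge. Both $(u,v)$ and $(v,u)$ may be edges. Edges are *open* independently with these probabilities, and $u\leadsto v$ means that an open directed path leads from $u$ to $v$. The influence of $u$ is
$$\sigma(u;\mathcal N)=\sum_{v\in V}\mathbb P(u\leadsto v).$$
A *strong component* is a strongly connected component of the graph of open edges.

Degrees, distances and balls refer to the underlying simple undirected graph $\bar G$. We write $t\mathcal N$ for the network with all probabilities multiplied by $t\le1$, and $\mathcal N-F$ for the network without the edges in $F$. For a node set $R$, the network $\mathcal N-R$ omits all edges touching $R$. These operations keep the node set, and we call their results *subnetworks*.

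**Definition 2 (Nonbacktracking walk).** A directed walk $\omega=(v_0,\dots,v_k)$ of length $|\omega|=k\ge0$ is nonbacktracking (NB) if $v_{i-1}\ne v_{i+1}$ for all $0<i<k$. Let $\mathcal P(\omega)$ be the product of its edge probabilities, and let $\chi(u;\mathcal N)$ be the sum of $\mathcal P(\omega)$ over all NB walks from $u$. The NB matrix $B$ is indexed by edges. Its nonzero entries are $B_{(u,v),(v,x)}=\mathcal P_{vx}$ for $x\ne u$, and its spectral radius is $\rho(\mathcal N)$.

We have $\sigma\le\chi$, and $\chi$ is finite at every node exactly when $\rho<1$.

**Definition 3 (Messages).** Set $\theta_0(u\to v)=1$ on every edge. For $k\ge1$, let
$$\theta_k(u\to v)=1-\prod_{x\ne u:\,(v,x)\in E}\bigl(1-\mathcal P_{vx}\,\theta_{k-1}(v\to x)\bigr),$$
$$\theta^+_k(u)=1-\prod_{v:\,(u,v)\in E}\bigl(1-\mathcal P_{uv}\,\theta_{k-1}(u\to v)\bigr).$$
Define $\theta_k^-$ in the same way in the reversed network, and put
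$$\mathrm{NB}_k(u;\mathcal N)=\theta_k^+(u)\sum_{v\in V}\theta_k^-(v).$$

This is the product recursion of [1, 14], run once in each direction. By induction, $\theta_k^\pm$ does not increase when $k$ grows or when we pass to a subnetwork. Also, $\theta_k^+(u)$ is at most the sum of $\mathcal P(\omega)$ over NB walks of length $k$ from $u$. If the $k$-ball around $u$ induces a tree, then $\theta_k^+(u)$ is the probability that an open path of length $k$ starts at $u$, and $\theta_k^-(u)$ is the probability that one ends there.

Asymptotic statements concern sequences of networks with $n\to\infty$, and we suppress the index.

**Definition 4 (Classes of networks).** A sequence of networks is

- *tree-like* if its degrees are at most a constant $\Delta\ge2$, its probabilities are at least a constant $a>0$, and for each fixed $r$ all but $o(n)$ of the $r$-balls induce trees;
- *expanding* if for every $\gamma>0$ there is $\alpha(\gamma)>0$ such that, for large $n$, at least $\alpha(\gamma)n$ edges are directed out of each set $S$ with $\gamma n\le|S|\le(1-\gamma)n$;
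- *locally sparse* if for every $\eta>0$ there is $\gamma>0$ such that, for large $n$, each set $S$ of at most $\gamma n$ nodes spans at most $(1+\eta)|S|$ edges of $\bar G$.

Expansion is required only of large sets, as in [3], so it survives the deletion of $o(n)$ edges. Local sparsity passes to all subnetworks. It holds with high probability for random regular graphs and for $G(n,c/n)$; see [13].

We use the FKG inequality [9] in the following form: increasing events of independent edge states are positively correlated. We also need two elementary lemmas. Write $x_+=\max(x,0)$.

**Lemma 1.** *Let $\mathcal N$ be tree-like and let $k$ be fixed. Uniformly over subnetworks $\mathcal M$,*
$$\sum_u\bigl(\sigma(u;\mathcal M)-\mathrm{NB}_k(u;\mathcal M)\bigr)_+=o(n^2).$$

*Proof.* All but $o(n^2)$ pairs $(u,v)$ have disjoint $k$-balls that induce trees. For such a pair, $u\leadsto v$ requires an open path of length $k$ starting at $u$ and another ending at $v$. These events are independent, so $\mathbb P(u\leadsto v)\le\theta_k^+(u)\theta_k^-(v)$. ∎

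**Lemma 2.** *Let $\mathcal N$ be expanding with degrees at most $\Delta$, and let $\gamma>0$. There are $D$ and $\kappa\in(0,1]$ such that the following holds for large $n$, whenever $|F|=o(n)$. For any disjoint sets $A,A'$ of at least $\gamma n$ nodes each, there are at least $\kappa n$ edge-disjoint directed paths from $A$ to $A'$ that avoid $F$ and have length at most $D$.*

*Proof.* Put $\alpha=\min(\alpha(\gamma),1)$. Menger's theorem gives at least $\alpha n$ edge-disjoint paths. Since $|E|\le\Delta n$, at least half of them have length at most $D=\lceil2\Delta/\alpha\rceil$. Only $o(n)$ of them meet $F$, so we can take $\kappa=\alpha/4$. ∎

In particular, if $|A|\ge\gamma n$, then fewer than $\gamma n$ nodes lack a directed path of length at most $D$ to $A$. The same holds for paths from $A$.

## 3 Nonbacktracking lower bounds on the influence

A cascade in a directed network can keep growing while it drifts into a vanishing fraction of the nodes. Growth alone therefore does not certify a large outbreak. We look instead for many long walks whose starting points and endpoints are both spread over the network.

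### 3.1 Two-sided packings

**Definition 5 (Packing).** Let $\beta\in(0,1)$ and $1\le M\le L$. The *capacity* of an NB walk $\tau$ is $c(\tau)=\beta^{|\tau|}\mathcal P(\tau)$. A $(\beta,M,L)$-*packing* assigns weights $w(\omega)\ge0$ to the NB walks with lengths in $[M,L]$ so that, for every NB walk $\tau$,
$$\sum_{\omega\text{ begins with }\tau}w(\omega)\le c(\tau),\qquad\sum_{\omega\text{ ends with }\tau}w(\omega)\le c(\tau).\tag{1}$$
It is *maximal* if no single weight can be increased. We write $|w|$ for the total weight, and $w^+(v)$ and $w^-(v)$ for the weights of the walks that start and end at $v$.

Walks of length zero in (1) give $w^\pm(v)\le1$.

**Lemma 3.** *Let the degrees be at most $\Delta$, let $\delta\in(0,1)$, and suppose that $4\Delta^M\beta^L\le\delta^3$. If a maximal $(\beta,M,L)$-packing has $|w|\le\delta n$, then there is a set $R$ of at most $6\delta n$ nodes with the following property. In $\beta^2\mathcal N-R$, the products of edge probabilities along the NB walks of length $L$ from any given node sum to at most $\delta$.*

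*Proof.* Call $\tau$ *left-tight* if the first inequality in (1) is an equality, and *right-tight* if the second is. By maximality, every NB walk with length in $[M,L]$ has a left-tight prefix or a right-tight suffix.

Let $R_1$ consist of the nodes with $w^+>1/2$ or $w^->1/2$, so that $|R_1|\le4\delta n$. From now on, consider only NB walks of length at most $L$ that avoid $R_1$. Among them, every tight walk has positive length.

A *left block* is a left-tight walk with no shorter left-tight prefix. A *left chain* is a concatenation of zero or more left blocks. A walk begins with at most one left block, so the left blocks starting at $v$ have total capacity at most $w^+(v)\le1/2$. Capacity is multiplicative, so the left chains starting at $v$ have total capacity at most $2$. Define right blocks and right chains using suffixes. In the same way, the right chains ending at $v$ have total capacity at most $2$.

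Let $R_2$ consist of the nodes $v$ for which the left chains *ending* at $v$ have total capacity greater than $2/\delta$. All left chains together have capacity at most $2n$, so $|R_2|\le\delta n$.

Let $\omega$ be an NB walk of length $L$ avoiding $R_1\cup R_2$. Remove left blocks from its beginning for as long as possible. The remainder has no left-tight prefix, so each of its prefixes of length at least $M$ ends with a right block. We can therefore remove right blocks from its end until fewer than $M$ edges remain. Thus $\omega$ consists of a left chain, a middle part of length less than $M$, and a right chain.

We sum over these parts from right to left. The right chains contribute at most $2n$. Given the right chain, there are at most $\Delta^M$ middle parts, each of capacity at most one. Given the middle part, the left chains contribute at most $2/\delta$. Hence
$$\sum_\omega\beta^{2L}\mathcal P(\omega)=\beta^L\sum_\omega c(\omega)\le\frac{4\Delta^M\beta^L}{\delta}\,n\le\delta^2n.$$
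At most $\delta n$ starting nodes contribute more than $\delta$ to this sum. Adding them to $R_1\cup R_2$ gives $R$. ∎

### 3.2 Heavy packings

The next lemma shows that a few extra random edges connect any well-spread family of long paths. The paths may overlap in any way. A small set of nodes meeting most of them makes a union bound possible.

**Lemma 4.** *Let $\mathcal N$ be expanding with bounded degrees, let $s,\eta\in(0,1)$ and let $C\ge1$. There is $M$ such that the following holds whenever $|F|=o(n)$. Let $H\subseteq E\setminus F$, and let $z$ assign nonnegative weights to self-avoiding directed paths of length at least $M$ in $H$. Suppose that the weights starting and ending at each node satisfy*
$$\sum_vz^+(v)^2\le Cn,\qquad\sum_vz^-(v)^2\le Cn.$$
*Add each edge of $E\setminus F$ to $H$ independently, with probability at least $s$. With probability $1-o(1)$, uniformly in $H$ and $z$, one strongly connected component meets all the paths except for a family of weight at most $\eta n$.*

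*Proof.* By Cauchy–Schwarz, the total weight is at most $\sqrt C\,n$. For the same reason, any family of weight at least $\eta n/4$ has at least $\gamma n$ distinct starting nodes and at least $\gamma n$ distinct end nodes, where $\gamma=\eta^2/(16C)$. Take $D$ and $\kappa$ from Lemma 2, put $t=\kappa s^D/4$, and choose $M$ so that $(1-t)^M\sqrt C<\eta/8$.

Select each node independently with probability $t$. Markov's inequality shows that some outcome $T$ has at most $2tn$ nodes and misses paths of total weight at most $\eta n/4$. Fix such a $T$. Assign each path that meets $T$ to one of its nodes in $T$. The weight of a subset of $T$ is the weight of the paths assigned to it.

Let $X,Y\subseteq T$ both have weight at least $\eta n/4$. Let $A$ be the set of end nodes of paths assigned to $X$, and $A'$ the set of starting nodes of paths assigned to $Y$. Either these sets intersect, or the added edges contain a path from $A$ to $A'$ except with probability
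$$(1-s^D)^{\kappa n}\le e^{-4tn}.$$
In both cases we obtain a path from $X$ to $Y$. There are at most $16^{tn}$ pairs $(X,Y)$, and $16<e^4$. With probability $1-o(1)$, all such pairs are therefore connected.

On this event, order the strongly connected components so that edges between them point forward. If $T$ has weight less than $\eta n/4$, any component will do. Otherwise, let $\mathcal C$ be the first component at which the cumulative weight of $T$ reaches $\eta n/4$. The nodes of $T$ before $\mathcal C$ have weight less than $\eta n/4$. So do those after $\mathcal C$, since they cannot reach the nodes up to and including $\mathcal C$. The paths missing $\mathcal C$ thus have weight at most $3\eta n/4$. ∎

**Lemma 5.** *Let $\mathcal N$ be tree-like and expanding, with probabilities in $[a,1-a]$, and let $\beta,\delta,\varepsilon\in(0,1)$. There are integers $D,K,M$, depending only on these constants, $\Delta$ and $\alpha(\cdot)$, with the following property.*

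*Fix $L\ge M$, and let $w$ be a $(\beta,M,L)$-packing with $|w|\ge\delta n$. Put $U^\pm=\{v:w^\pm(v)\ge\delta/2\}$. Let $R$ consist of the nodes that lack a directed path of length at most $D$ to $U^+$, or lack one from $U^-$. Then $|R|\le\varepsilon n$ for large $n$. Moreover, whenever $|F|=o(n)$:*

1. *with probability $1-o(1)$, the network $\mathcal N-F$ has a strong component of size $\Omega(n)$;*
2. $\displaystyle\sum_u\bigl(\mathrm{NB}_K(u;\mathcal N-R)-\sigma(u;\mathcal N-F)\bigr)_+\le(2\varepsilon+o(1))n^2.$

*Proof.* We choose the constants in the order $D,K,M$. None of them depends on $L$, $w$ or $F$.

*Step 1: the choice of $D$.* Since $w^\pm\le1$, both $U^+$ and $U^-$ have at least $\delta n/2$ nodes. Lemma 2 with $\gamma=\min(\delta,\varepsilon)/2$ gives $D$ for which $|R|\le\varepsilon n$.

*Step 2: a second moment bound.* Put $b=\sqrt\beta$ and $C_0=1/(1-b)$. Let $\xi\in(0,1-b]$ be a constant, to be fixed in Step 4. Generate the open edges as the union of two independent rounds. The first uses the probabilities $\mathcal P'=(1-\xi)\mathcal P$, and the second then opens each edge with probability at least $\xi a$. Every edge has $\mathcal P'\ge ab$, and every NB walk has $c(\tau)\le b^{|\tau|}\mathcal P'(\tau)$.

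Call a ball *clean* if it induces a tree and contains no edge of $F$. Retain a walk of the packing if the $L$-balls around both of its ends are clean. This discards weight $o(n)$. Every retained walk is a self-avoiding path that avoids $F$. For such a path, set
$$z(\omega)=\frac{w(\omega)}{\mathcal P'(\omega)}\,\mathbf 1\{\omega\text{ is open in the first round}\}.$$

Two retained paths $\omega,\omega'$ from the same node share exactly the edges of their longest common prefix $\tau$. Hence $\mathbb E[z(\omega)z(\omega')]=w(\omega)w(\omega')/\mathcal P'(\tau)$. Fix $\omega$ and group the paths $\omega'$ by $j=|\tau|$. By (1), each group contributes at most $w(\omega)b^j$. Thus every family $\mathcal A$ of retained paths with a common start satisfies
$$\mathbb E\,z(\mathcal A)=w(\mathcal A),\qquad\mathbb E\,z(\mathcal A)^2\le C_0\,w(\mathcal A).\tag{2}$$
The same holds for a common end. By the Paley–Zygmund inequality,
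$$w(\mathcal A)\ge\delta/4\quad\Longrightarrow\quad\mathbb P\bigl(z(\mathcal A)\ge\delta/8\bigr)\ge\frac{\delta}{16C_0}.\tag{3}$$
Call $v$ *rich* if $z^+(v)\ge\delta/8$.

*Step 3: a long path leads to a rich node.* This step concerns the first round only. Choose $J$ with $\beta^J\le\delta/4$, and put
$$h=D+J,\qquad q=(ab)^{h+D}\frac{\delta}{16C_0}.$$
Choose $m$ with $(1-q)^m\le\varepsilon/4$, and then $K>h$ with $(1-a^{\Delta m})^{K-h}\le\varepsilon/4$.

Let $u$ have a clean ball of radius $K+D+2L$, and root this tree at $u$. Write $T_y$ for the subtree rooted at $y$. Call a node $y$ of depth at most $K-h$ *fertile* if $G$ has a directed path of length $h$ going down from $y$ to a node $x\notin R$. This property is not random.

For a fertile $y$, choose such an $x$ and a directed path of length at most $D$ from $x$ to some $v\in U^+$. This path stays in $T_y$, and $v$ lies at least $J$ levels below $y$. All packing walks from $v$ are retained. Any of them that leaves $T_y$ must begin with $J$ upward steps, so these walks have total weight at most $\beta^J\le\delta/4$. The walks from $v$ that stay in $T_y$ therefore have weight at least $\delta/4$.

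By (3) and the FKG inequality, with probability at least $q$ the two chosen paths are open and these walks make $v$ rich. This event depends only on the edges inside $T_y$.

Now reveal the nodes reached from $u$ by open downward paths, one generation at a time, up to generation $K-h$. Stop if a generation contains $m$ fertile nodes. Their subtrees are disjoint and unexamined. Conditionally on stopping, $u$ therefore reaches a rich node within distance $K+D$, except with probability at most $\varepsilon/4$.

If a generation has fewer than $m$ fertile nodes, then with conditional probability at least $a^{\Delta m}$ all downward edges out of those nodes are closed. An open path of length $K$ from $u$ that avoids $R$ must use such an edge in every generation up to $K-h$. The probability that there is such a path and we never stop is thus at most $\varepsilon/4$.

In total, the following event has probability at most $\varepsilon/2$: the node $u$ starts a first-round open path of length $K$ avoiding $R$, but reaches no rich node within distance $K+D$ by edges of its clean ball.

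*Step 4: almost all rich nodes reach one component.* Fix
$$\xi=\min\Bigl(1-b,\ \frac{\varepsilon}{4\Delta^{K+1}}\Bigr),\qquad\eta=\frac{\varepsilon\delta}{32\Delta^{K+D+1}},$$
and take $M$ from Lemma 4 with $s=\xi a$ and $C=2C_0$.

Each of $\sum_vz^+(v)$ and $\sum_vz^\pm(v)^2$ is a sum of bounded terms with a bounded range of dependence, so its variance is $O(n)$. By (2), with probability $1-o(1)$ the hypotheses of Lemma 4 hold and $z$ has total weight at least $\delta n-o(n)$. Apply that lemma to the second round. It gives a strong component $\mathcal C$ of $\mathcal N-F$ that misses paths of weight at most $\eta n$. On the exceptional event, choose $\mathcal C$ arbitrarily.

Outside the exceptional event, the paths meeting $\mathcal C$ have weight $\Omega(n)$, and hence $\Omega(n)$ distinct starting nodes. These nodes lie within distance $L$ of $\mathcal C$, which proves statement 1. Also, at most $8\eta n/\delta$ rich nodes fail to reach $\mathcal C$. At most $\varepsilon n/4$ nodes lie within distance $K+D$ of one of them.

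*Step 5: conclusion.* Let $A_u^+$ be the event that, after both rounds, an open path of length $K$ avoiding $R$ starts at $u$. Let $A_v^-$ be the event that such a path ends at $v$. For $u$ as in Step 3, the second round changes a downward edge in its $K$-ball with probability at most $\xi\Delta^{K+1}\le\varepsilon/4$. With connections taken in $\mathcal N-F$, Steps 3 and 4 give
$$\sum_u\mathbb P(A_u^+,\ u\not\leadsto\mathcal C)\le(\varepsilon+o(1))n.$$
Reversing the edges gives the same bound for $\sum_v\mathbb P(A_v^-,\ \mathcal C\not\leadsto v)$, with the same $\mathcal C$. By the FKG inequality,
$$\mathbb P(u\leadsto v)\ge\mathbb P(A_u^+)\mathbb P(A_v^-)-\mathbb P(A_u^+,\ u\not\leadsto\mathcal C)-\mathbb P(A_v^-,\ \mathcal C\not\leadsto v).$$
For all but $o(n^2)$ pairs, the first term equals $\theta_K^+(u)\theta_K^-(v)$, computed in $\mathcal N-R$. Summing proves statement 2. ∎

### 3.3 Algorithm for the lower bound

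The algorithm computes a maximal packing and uses its weight to decide which nodes to remove.

> **Algorithm 1: Trimmed nonbacktracking lower bound**
>
> **Input:** a network $\mathcal N$, a number $\varepsilon\in(0,1)$, and the constants $\Delta$, $a$, $\alpha(\cdot)$.
>
> 1. Set $\beta=(1-\varepsilon)^{1/3}$ and $\delta=\varepsilon/6$.
> 2. Take $D,K,M$ from Lemma 5 for the network $\beta\mathcal N$ and the parameters $\beta,\delta,\varepsilon/2$.
> 3. Choose $L\ge\max(M,K)$ with $4\Delta^M\beta^L\le\delta^3$.
> 4. Build a maximal $(\beta,M,L)$-packing $w$ of $\beta\mathcal N$: visit each walk once and raise its weight as far as (1) allows.
> 5. If $|w|\le\delta n$, take $R$ from Lemma 3. Otherwise take $R$ from Lemma 5.
> 6. Set $\mathcal N^\varepsilon=(1-\varepsilon)\mathcal N-R$.
>
> **Output:** $\mathrm{LB}(u)=\mathrm{NB}_L(u;\mathcal N^\varepsilon)$ for every $u$.

The probabilities of $\beta\mathcal N$ lie in $[\beta a,\beta]$, so Lemma 5 applies to it.

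**Theorem 1.** *Let $\mathcal N$ be tree-like and expanding, and let $\varepsilon\in(0,1)$. For large $n$, Algorithm 1 has $|R|\le\varepsilon n$. Its output satisfies*
$$\sum_u\bigl(\sigma(u;\mathcal N^\varepsilon)-\mathrm{LB}(u)\bigr)_+=o(n^2)$$
*and, for every sequence of edge sets with $|F|=o(n)$, including $F=\varnothing$,*
$$\sum_u\bigl(\mathrm{LB}(u)-\sigma(u;\mathcal N-F)\bigr)_+\le(\varepsilon+o(1))n^2.$$

*Proof.* Lemmas 3 and 5 bound $|R|$, and Lemma 1 gives the first estimate. For the second, treat separately the indices with $|w|\le\delta n$ and those with $|w|>\delta n$.

In the first case, $\mathcal N^\varepsilon=\beta^2(\beta\mathcal N)-R$. Lemma 3 gives $\theta_L^+\le\delta$ at every node of this network, so $\mathrm{LB}(u)\le\delta n$.

In the second case, monotonicity gives $\mathrm{LB}(u)\le\mathrm{NB}_K(u;\beta\mathcal N-R)$ and $\sigma(u;\beta\mathcal N-F)\le\sigma(u;\mathcal N-F)$. The estimate follows from Lemma 5. ∎

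**Computational complexity.** There are $O(\Delta^Ln)$ walks of length at most $L$, and each is processed a bounded number of times. For fixed $\varepsilon,\Delta,a$ and $\alpha(\cdot)$, the algorithm is deterministic and uses $O(n)$ arithmetic operations. The constants given by the proof are far too large for practical use.

### 3.4 Exactness after deleting few edges

Theorem 1 places the output between the influences in two nearby networks. We now obtain a single network in which the two sides agree.

**Theorem 2.** *Let $\mathcal N$ be tree-like and expanding. There are edge sets $F$ with $|F|=o(n)$ and integers $k_n\to\infty$ such that*
$$\sum_u\bigl|\sigma(u;\mathcal N-F)-\mathrm{NB}_{k_n}(u;\mathcal N-F)\bigr|=o(n^2).$$

*Proof.* For a subnetwork $\mathcal M$, write
$$f(\mathcal M)=n^{-2}\sum_u\sigma(u;\mathcal M),\qquad g_k(\mathcal M)=n^{-2}\sum_u\mathrm{NB}_k(u;\mathcal M).$$

We first replace the factor $1-\varepsilon$ by a deletion. Let $L(\varepsilon)$ and $R$ come from Algorithm 1. Let $F^\varepsilon$ contain all edges touching $R$, and each other edge independently with probability $\varepsilon$. At a node whose $L(\varepsilon)$-ball is a tree, the mean of $\theta^\pm_{L(\varepsilon)}$ in $\mathcal N-F^\varepsilon$ is its value in $\mathcal N^\varepsilon$. The sums of these quantities over all nodes have variance $O(n)$. We can therefore fix an outcome with $|F^\varepsilon|\le4\Delta\varepsilon n$ and
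$$g_{L(\varepsilon)}(\mathcal N-F^\varepsilon)=g_{L(\varepsilon)}(\mathcal N^\varepsilon)+o(1).$$

There is $d(\varepsilon)>0$ such that, for large $n$,
$$g_{L(\varepsilon)}(\mathcal N-F^\varepsilon)\le f(\mathcal N-F)+2\varepsilon\qquad\text{whenever }|F|\le d(\varepsilon)n.\tag{4}$$
Indeed, otherwise there would be violating sets with $|F|=o(n)$ along a subsequence, contrary to Theorem 1.

Fix an integer $m\ge2$. Set $\varepsilon_0=1/m$ and $\varepsilon_{i+1}=\min\bigl(\varepsilon_i,\ d(\varepsilon_i)/(4\Delta)\bigr)$. The numbers $x_i=g_{L(\varepsilon_i)}(\mathcal N-F^{\varepsilon_i})$ lie in $[0,1]$, so for each $n$ some $i<m$ has $x_{i+1}\le x_i+1/m$. Take $F=F^{\varepsilon_{i+1}}$ and $k=\max(m,L(\varepsilon_0),\dots,L(\varepsilon_m))$. Then $|F|\le4\Delta n/m$, and (4) gives
$$g_k(\mathcal N-F)\le x_{i+1}\le x_i+1/m\le f(\mathcal N-F)+3/m.$$
By Lemma 1, the sum of the absolute errors is at most $(3/m+o(1))n^2$. Finally, let $m\to\infty$ slowly enough. ∎

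### 3.5 The outbreak threshold

A few edges can determine the spectral radius, and in a directed network a few edges can also determine whether a large outbreak occurs. The spectral criterion is exact once both effects are discounted.

**Theorem 3.** *Let $\mathcal N$ be tree-like, and either expanding or locally sparse. The following are equivalent.*

- **(a)** *There are edge sets with $|F|=o(n)$ and $\rho(\mathcal N-F)\le1+o(1)$.*
- **(b)** *There are edge sets with $|F|=o(n)$ and $\max_u\sigma(u;\mathcal N-F)=o(n)$.*
- **(c)** *There are edge sets with $|F|=o(n)$ such that the largest strong component of $\mathcal N-F$ has expected size $o(n)$.*

*Proof.* We use a fourth condition.

- **(d)** For every $\varepsilon\in(0,1)$ there is a constant $Q$ such that, for large $n$, some $F$ with $|F|\le\varepsilon n$ has $\chi(u;(1-\varepsilon)\mathcal N-F)\le Q$ for all $u$.

*Consequences of (d).* Under (d), we have $\rho(\mathcal N-F)<1/(1-\varepsilon)$. Letting $\varepsilon\to0$ slowly gives (a).

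To obtain (b), also delete each remaining edge independently with probability $\varepsilon$. The mean of $\sum_u\sigma(u)$ is then at most $Qn$. Some outcome deletes at most $3\Delta\varepsilon n$ further edges and has $\sum_u\sigma(u)\le3Qn$. Isolate the $O(\sqrt n)$ nodes whose influence exceeds $\sqrt n$, and again let $\varepsilon\to0$ slowly.

Condition (b) implies (c), because the expected squared size of the largest strong component is at most $\sum_u\sigma(u)$.

Each of (a), (b) and (c) says that a numerical sequence tends to zero. For (a), that sequence is $\min_F\{|F|/n+(\rho(\mathcal N-F)-1)_+\}$, and the others are analogous. It is thus enough to show that, under (a) or (c), every subsequence has a further subsequence satisfying (d).

*Expanding networks: (c) implies (d).* Run Algorithm 1 with parameter $\varepsilon/(2\Delta)$. If $|w|>\delta n$ infinitely often, statement 1 of Lemma 5 contradicts (c). So Lemma 3 applies for large $n$. Its set $R$ touches at most $\varepsilon n$ edges. Cutting walks into pieces of length $L$ gives $\chi\le\Delta^L/(1-\delta)$ in the trimmed network, which proves (d).

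*Expanding networks: (a) implies (d).* First delete the $o(n)$ edges supplied by (a). Put $\lambda=(1-\varepsilon)^{-1/2}$, and give each walk the value $\lambda^{-|\omega|}\mathcal P(\omega)$. For large $n$ we have $\rho<\lambda$, so the total value $\phi(v)\ge1$ of the NB walks from $v$ is finite.

For every edge $(u,v)$,
$$\phi(v)\le(1+\lambda/a)\,\phi(u).\tag{5}$$
Indeed, the walks from $v$ that first step to $u$ have total value at most $\phi(u)$. Every other NB walk from $v$ remains nonbacktracking when $(u,v)$ is placed in front of it.

Let $\mu$ be a median of $\phi$. Apply Lemma 2, with $\gamma=\varepsilon/(8\Delta)$, to paths from $\{\phi\le\mu\}$ and to paths into $\{\phi\ge\mu\}$. By (5), there is a constant $\Lambda\ge1$ such that
$$\mu/\Lambda\le\phi\le\Lambda\mu$$
outside a set $R$ of at most $2\gamma n$ nodes. Choose $J$ with $\lambda^J\ge2\Lambda^2$.

Fix $u\notin R$ and $l\ge J$. Let $\omega$ be an NB walk of length $l$ from $u$ that avoids $R$, and let $v$ be its end. Consider the NB walks $\omega'$ from $v$, which need not avoid $R$. Those that begin by retracing the last $J$ steps of $\omega$ have total value at most $\lambda^{-J}\Lambda\mu\le\mu/(2\Lambda)$. The others therefore have total value at least $\mu/(2\Lambda)$.

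Each of these others retraces exactly $j$ steps for some $0\le j<J$. Concatenate it with $\omega$ and cancel the retraced part. The result is an NB walk from $u$ whose value is at least the product of the two values. Given the result and $j$, the pair $(\omega,\omega')$ is determined by the $j$ cancelled steps. So each result arises from at most $\Delta^J$ pairs, and
$$\frac{\mu}{2\Lambda}\sum_\omega\lambda^{-l}\mathcal P(\omega)\le\Delta^J\phi(u)\le\Delta^J\Lambda\mu.$$
Hence $\sum_\omega\lambda^{-l}\mathcal P(\omega)\le2\Lambda^2\Delta^J$, and this bound is trivial for $l<J$. Multiplying by $\lambda^{-l}$ and summing over $l$ bounds $\chi$ by a constant in $(1-\varepsilon)\mathcal N-R$. We have deleted at most $\varepsilon n/2+o(n)$ edges, so (d) holds.

*Locally sparse networks.* We split the network into expanding parts and small parts. For an ordered partition $(V_1,V_2,\dots)$ of $V$, call an edge *backward* if it goes to an earlier part. Let $\Psi_n(j)$ be the minimum of $\sum_i(|V_i|/n)^2$ over ordered partitions with at most $n/j$ backward edges.

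Pass to a subsequence on which $\Psi_n(j)$ converges for every $j$. The limits increase with $j$ to some $\Psi_*$. Letting $j$ grow slowly, choose partitions with $o(n)$ backward edges whose sums of squares tend to $\Psi_*$. No subsequence of partitions with $o(n)$ backward edges can have a smaller limit.

Any sequence of parts of size $\Omega(n)$ induces an expanding network. Otherwise, along a subsequence, such a part could be split into two sets of size $\Omega(n)$ with $o(n)$ edges in one direction. Ordering these two sets suitably would lower the limit below $\Psi_*$.

Fix $\varepsilon$ and put $\eta=\varepsilon/16$. Choose $\gamma$ so that every set $S$ of at most $2\gamma n$ nodes spans at most $(1+\eta)|S|$ edges of $\bar G$. Call a part *large* if it has more than $\gamma n$ nodes. The boundedly many large parts induce tree-like expanding networks, and these inherit (a) or (c). By the cases already proved, each satisfies (d). Apply it with parameter $\varepsilon/2$, which deletes at most $\varepsilon n/2$ edges in total.

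Merge consecutive small parts into groups of at most $2\gamma n$ nodes, so that there are $O(1/\gamma)$ groups. Within a group, a connected component of $\bar G$ with $s$ nodes becomes a tree after at most $\eta s+1$ deletions. Only $o(n)$ components with at most $1/\eta$ nodes contain a cycle, and there are at most $\eta n$ larger components. Thus $2\eta n+o(n)$ deletions turn all groups into forests. Another $\eta n$ deletions cut these forests into trees of size $O(\Delta/\eta)$. This removes at most $6\eta n+o(n)$ directed edges.

Finally, delete the backward edges. Fewer than $\varepsilon n$ edges have been deleted altogether. After multiplying the probabilities by $1-\varepsilon$, the quantity $\chi$ is bounded within each large part and each group. A walk visits these boundedly many sets in increasing order, with at most $\Delta$ choices for each crossing edge. Hence $\chi$ is bounded in the whole network, which proves (d). ∎

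**Corollary 1 (Optimal immunization).** *Let $\mathcal N$ be tree-like and locally sparse, and let $q\in[0,1]$. One can isolate at most $qn+o(n)$ nodes so that every seed has influence $o(n)$ if and only if one can isolate at most $qn+o(n)$ nodes so that $\rho\le1+o(1)$.*

*Proof.* Every sequence $\mathcal N-R$ is again tree-like and locally sparse, so Theorem 3 applies to it. Any $o(n)$ edges can be deleted by isolating $o(n)$ nodes. ∎

Corollary 1 applies to every network supported on a random regular graph of fixed degree, even if the directions and the probabilities in $[a,1]$ are chosen after seeing the graph. For undirected graphs with all probabilities equal to one, it is closely related to the dismantling theorem of Janson and Thomason [13], whose treatment of small components we followed above.

## 4 Examples

### 4.1 Networks that need no deletion

**Theorem 4.** *Let $\mathcal N$ be tree-like and expanding, with probabilities in $[a,1-a]$. Suppose that, for constants $\beta\in(0,1)$ and $C\ge1$, we have $\rho\ge1/\beta$, and $B$ has left and right eigenvectors for $\rho$ with all entries in $[1,C]$. Then*
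$$\lim_{k\to\infty}\limsup_{n\to\infty}\frac1{n^2}\sum_u\bigl|\sigma(u;\mathcal N)-\mathrm{NB}_k(u;\mathcal N)\bigr|=0.$$

*Proof.* Let $\ell$ and $r$ be the eigenvectors, and put $c_0=a/(C^2\Delta)$. For an NB walk $\tau$ with edges $e_1,\dots,e_j$, define
$$W(\tau)=c_0\,\rho^{1-j}\,\ell(e_1)\,r(e_j)\prod_{i=2}^j\mathcal P_{e_i}.$$
Let $w$ equal $W$ on walks of length $M$. By the eigenvector equations, both sums in (1) equal $W(\tau)$ when $1\le|\tau|\le M$. Since $1/\beta\le\rho\le\Delta$, we have $W(\tau)\le c(\tau)$ and $w^\pm\le1$. Thus $w$ is a $(\beta,M,M)$-packing for every $M$.

By expansion, all but $o(n)$ nodes have both an incoming and an outgoing edge. These nodes have $w^\pm\ge c_0$. Lemma 5 therefore applies with $\delta=c_0/2$ and any $\varepsilon$, and its set $R$ has size $o(n)$. Removing $R$ changes $\theta_K^\pm$ at only $o(n)$ nodes. By Lemmas 1 and 5 and monotonicity in $k$, the upper limit is at most $2\varepsilon$ for every $k\ge K$. ∎

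For instance, consider a tree-like expanding digraph with all in-degrees and out-degrees equal to $d$, no pair of opposite edges, and a fixed common probability $p\in(0,1)$. Then all but $o(n)$ seeds have influence $(\theta^2+o(1))n$, where $\theta$ is the largest solution in $[0,1]$ of
$$\theta=1-(1-p\theta)^d.$$
For $p>1/d$, this is Theorem 4 with constant eigenvectors. For $p\le1/d$, we have $\theta=0$ and Lemma 1 applies.

### 4.2 An expander that needs deletion

In the next example, every edge is present in both directions and only the probabilities are asymmetric. The cascade grows while it leaves the bulk of the network, as in weak survival of the contact process on a tree [20].

**Theorem 5.** *There is a tree-like sequence of networks with the following properties.*

1. *Every edge is present in both directions, the degrees are at most $9$, and $\bar G$ has edge expansion bounded away from zero.*
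2. *$\mathrm{NB}_k(u)\ge\frac{64}{81}n$ for every $u$ and every $k$, but $\sum_u\sigma(u)=o(n^2)$.*
3. *Adding or modifying $o(n)$ edges, while keeping the degrees bounded, creates a strong component of expected size at least $(\frac{64}{81}-o(1))n$.*

*Proof.* Take layers $V_j$ of size $2^{2h-|j|}$ for $-h\le j\le h$, and let $h\to\infty$. Write $j(v)$ for the layer of $v$. The layers with $|j|>J$ contain at most $2^{1-J}n$ nodes.

Join consecutive layers by a uniformly random bipartite graph with degree $2$ on the larger side and degree $4$ on the smaller side. Inside each layer, put a cubic graph chosen uniformly among those with edge expansion at least $c$. For a small absolute $c>0$, almost all large cubic graphs qualify [6]. Make all choices independently. For fixed $J$ and $r$, the standard configuration-model count shows that the layers with $|j|\le J$ span a bounded expected number of cycles of length at most $r$. We can thus fix outcomes in which, for every fixed $r$, all but $o(n)$ of the $r$-balls induce trees.

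Give probability $3/4$ to the edges directed from $V_j$ to $V_{j+1}$, and to all edges inside $V_h$ and $V_{-h}$. Call these edges *likely*. Give probability $1/100$ to all other directed edges.

*Expansion.* For a node set $S$, let $S'$ be the union of the layers in which $S$ has a majority, and put $d=|S\triangle S'|$. The cubic graphs give $|\partial S|\ge cd$.

If $S'$ is neither empty nor all of $V$, consider the side of its cut that does not contain $V_0$. Let $V_j$ be a largest layer on that side. The side has at most $4|V_j|$ nodes, and $V_j$ sends at least $4|V_j|$ edges across the cut. Hence $|\partial S'|\ge\min(|S'|,n-|S'|)$ in all cases, and
$$|\partial S|\ge\min(|S|,n-|S|)-10d.$$
The two bounds give edge expansion at least $c/(c+10)$.

*Messages.* Every node has at least two likely outgoing edges, and every likely edge has at least two likely nonbacktracking continuations. The same holds in the reversed network. Since $1-(1-\frac34\cdot\frac89)^2=\frac89$, induction gives $\theta_k^\pm\ge8/9$ everywhere.

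*Influence.* Let $\mathcal N_0$ omit the edges inside $V_h$ and $V_{-h}$. In $\mathcal N_0$, every node $x$ satisfies
$$\sum_v\mathcal P_{xv}\,6^{-j(v)}\le\Bigl(4\cdot\frac34\cdot\frac16+4\cdot\frac6{100}+\frac3{100}\Bigr)6^{-j(x)}=0.77\cdot6^{-j(x)}.$$
Let $|j(u)|\le J$ and put $S=\{u\}\cup V_h$. Summing over all walks gives
$$\sum_v\mathbb P(S\leadsto v\text{ in }\mathcal N_0)\,6^{-j(v)}\le5\,(6^J+3^{-h})\le10\cdot6^J.$$
So, in $\mathcal N_0$, the set $S$ reaches $V_{-h}$ with probability at most $10\cdot6^{J-h}$. It reaches at most $10\cdot36^J$ nodes with $|j|\le J$ in expectation.

If $S$ does not reach $V_{-h}$, then everything reached from $u$ in the full network is reached from $S$ in $\mathcal N_0$. Hence $\sigma(u)\le2^{1-J}n+o(n)$ for these seeds. Letting $J\to\infty$ gives $\sum_u\sigma(u)=o(n^2)$.

*Modification.* Let $k\to\infty$ so slowly that all but $o(n)$ of the $k$-balls are trees. By the FKG inequality, the center of such a ball both starts and ends an open path of length $k$ with probability at least $64/81$. Select a set $T$ by including each node independently with probability $k^{-1/2}$. Add a directed cycle through $T$ whose edges have probability one.

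A given path of length $k$ meets $T$ with probability $1-o(1)$. A node whose two paths both meet $T$ lies in the strong component of $T$. Since $|T|=o(n)$ with probability $1-o(1)$, some choice of $T$ has the required properties. ∎

The original and modified networks have identical $r$-balls at all but $o(n)$ nodes, for every fixed $r$. Both are tree-like expanders, but only the second has a giant strong component or an average influence of order $n$.

## 5 Conclusion

On directed tree-like expanders with bounded degrees and probabilities bounded away from zero, nonbacktracking walks determine the influence of almost every seed and the outbreak threshold, up to the deletion of $o(n)$ edges. The threshold statement extends to locally sparse tree-like networks, where it identifies optimal immunization with a spectral problem. Theorem 5 shows that asymmetry alone can make the deletion necessary.

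Two questions remain open. The first is whether trimming can be done with constants small enough for practical use. The second is whether deleting $o(n)$ edges makes the influence locally computable on directed expanders with many short cycles.
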